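\documentclass{article}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{paralist}
\usepackage{times}

\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\def\eps{\varepsilon}
\def\be{\bar{\varepsilon}}
\def\wp{\operatorname{wp}}
\def\wpe{\operatorname{wp}_{\varepsilon}}
\def\opt{\operatorname{opt}_{\varepsilon}}
\def\sgn{\operatorname{sgn}}
\def\St{\Sigma_2^p}
\def\HH{\mathcal{H}}

\title{Robust Fixing of Balanced Knockout Tournaments\\ is $\Sigma_2^p$-Complete}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The guarantee of a draw in a balanced knockout tournament is the least winning probability of a distinguished player when every pairwise winning probability may be wrong by up to $\eps$. Chatterjee, Ibsen-Jensen and Tkadlec showed that optimizing the guarantee over draws is NP-complete if terms of order $\eps^2$ are discarded, and left open what happens when $\eps$ is not small. We determine the complexity of the exact problem. For every fixed rational $\eps\in(0,1)$, and already for deterministic tournaments on $N$ players: (a)~deciding whether some draw has a given guarantee is $\St$-complete; and (b)~approximating the best guarantee within a factor $2^{N^{1-\eta}}$ is $\St$-hard for every $\eta>0$, although any winning draw achieves a factor $2^{O(N)}$. The hardness persists for arbitrarily small errors. For deterministic tournaments the problem stays NP-complete if the expansion of the guarantee in $\eps$ is cut off after the quadratic term, and it is $\St$-complete if the expansion is cut off at any fixed order from $17$ on.
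\end{abstract}

\section{Introduction}

\smallskip\noindent{\em Knockout tournaments and draws.}
In a balanced knockout tournament, $N=2^n$ players start at the leaves of a complete binary tree. Each inner node is a match between the winners of its two subtrees. The placement of the players, called the draw, is chosen by an organizer, and it can decide who wins.

\smallskip\noindent{\em Fixing a tournament.}
Suppose that the organizer knows the probability $P_{ij}$ that $i$ defeats $j$, for all $i$ and $j$, and favors a player $i^*$. The chance of $i^*$ under a given draw can be computed in polynomial time~\cite{VAS09}. Deciding whether some draw makes this chance large is NP-complete, even if $P$ is deterministic, that is, has only the entries $0$ and $1$~\cite{AGMM}.

\smallskip\noindent{\em Robust draws.}
Since $P$ is only an estimate, Chatterjee, Ibsen-Jensen and Tkadlec~\cite{CIT16} proposed to judge a draw by its \emph{guarantee}: the winning probability of $i^*$ after an adversary has moved every entry of $P$ by at most $\eps$. They pointed out that the search for a robust draw has the form ``there is a draw such that for all perturbations\dots''. They then removed the second quantifier by keeping only the term of the guarantee that is linear in $\eps$. This term is computable in polynomial time, so the linearized problem is NP-complete.

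\smallskip\noindent{\em The exact question.}
The first open direction in~\cite{CIT16} is the case where $\eps$ is not small. Behind it lies the question of whether robust fixing is really harder than fixing, or whether the second quantifier can always be removed.

\smallskip\noindent{\em Our results.}
It cannot be removed unless the polynomial hierarchy collapses. All our lower bounds use deterministic matrices.
\begin{compactenum}
\item {\em Completeness.} For every fixed rational $\eps\in(0,1)$, deciding whether some draw has guarantee at least $q$ is $\St$-complete, and deciding whether a given draw does is coNP-complete (Corollary~\ref{cor:complete}). The reduction outputs one matrix that works for all $\eps\in(0,1)$ at once (Theorem~\ref{thm:main}).
\item {\em Inapproximability.} For every such $\eps$ and every $\eta>0$, it is $\St$-hard to approximate the best guarantee within a factor $2^{N^{1-\eta}}$ (Theorem~\ref{thm:gap}). This holds even if a winning draw is supplied and all winning draws have the same linear term. The exponent of $N$ is optimal, since any winning draw is within a factor $(1-\eps)^{-N}$ of the best one. The guarantees in these instances are themselves exponentially small.
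\item {\em Small errors.} For deterministic matrices, the quadratic term of the guarantee can be found by a minimum cut, so the NP-completeness result of~\cite{CIT16} extends to second order. At every fixed order from $17$ on, the problem is $\St$-complete (Theorem~\ref{thm:small}).
\end{compactenum}

\smallskip\noindent{\em Technique.}
A reduction has to confine the organizer, who may use any draw, while leaving a hard problem to the adversary. We start from a tournament with a unique winning draw, and show that a quarter of its players can be given arbitrary extra wins without creating another winning draw. These players always lose in the first round when there are no errors. Errors let them through, and their matches encode a formula. We then attach five blocks that make the outcome of these matches count in the guarantee, again without giving the organizer any useful new option.

\smallskip\noindent{\em Significance for manipulation.}
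Hardness of fixing is usually read as protection against a dishonest organizer. An NP-complete problem can still be handed to a SAT solver. Our results show that, in the worst case, an organizer who is also risk-averse cannot get near the optimum even with polynomially many calls to such a solver, unless the polynomial hierarchy collapses.

\subsection{Related Work}
The closest work is~\cite{CIT16}, whose model we use. Our basic building block is the tournament of~\cite[Lemma~1]{AGMM}. Its fragility and the uniqueness of its winning draw were shown in~\cite[Proposition~1]{CIT16}. Describing a winning draw by who eliminates whom is the binomial arborescence view of~\cite{W10}.

Much of the later work on fixing concerns parameterized complexity with a known matrix~\cite{RS17,Z23,WPLX26}. Bla\v{z}ej et al.~\cite{BGRS24} give parameterized algorithms for probabilistic fixing, and for finding a draw that wins in each of several explicitly listed tournaments. Both problems lie in NP. Bhaskar et al.~\cite{BCGJS26} maximize a worst-case value in challenge-the-champ tournaments, where a given seeding can be evaluated in polynomial time. We know of no earlier $\St$-hardness result for choosing the draw of a knockout tournament.

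A draw with interval probabilities is a special credal network on a polytree. For general credal polytrees, inference is NP-hard~\cite{RC02} and a maximin problem is $\St$-complete~\cite{CC05}. Those reductions choose the network and its tables freely. Here a node can only pass on one of its two inputs, all intervals have the same width, and the organizer rearranges the network. Gr\"une et al.~\cite{GJOW26} prove general hardness theorems for multilevel problems in which the players select or block elements of a solution. Their games do not include the perturbation of probabilities. The bilinear encoding of constraints in Lemma~\ref{lem:form} follows the reduction from maximum cut in~\cite{AN06}, and the signs used there to cancel offsets are the classical Prouhet--Thue--Morse signs.

\section{Preliminaries}

\subsection{Definitions}
The first two definitions are those of~\cite{CIT16}. Throughout, $0<\eps<1$ and $\be=1-\eps$.

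\begin{definition}[Matrices and draws]
A \emph{comparison matrix} on $N=2^n$ players has entries $P_{ij}\in[0,1]$ with $P_{ij}+P_{ji}=1$ for $i\ne j$. A \emph{draw} $\sigma$ places the players on the leaves of a complete binary tree, up to isomorphism of the tree. Its subtrees are \emph{subdraws}. Matches are independent, and $\wp(P,\sigma)$ is the probability that the distinguished player $i^*$ wins.
\end{definition}

\begin{definition}[Guarantees]
An \emph{$\eps$-perturbation} of $P$ is a comparison matrix $P'$ with $|P'_{ij}-P_{ij}|\le\eps$ for all $i\neq j$. The \emph{guarantee} $\wpe(P,\sigma)$ is the minimum of $\wp(P',\sigma)$ over all $\eps$-perturbations. We put $\opt(P)=\max_\sigma\wpe(P,\sigma)$.
\end{definition}

\begin{definition}[Deterministic tournaments]
Let $P$ be deterministic. We say that $i$ \emph{beats} $j$ if $P_{ij}=1$. A win of $j$ over $i$ is then an \emph{upset}, and a perturbation assigns an upset probability in $[0,\eps]$ to each pair. Given a draw, the matches and winners of the run without upsets are called \emph{scheduled}. The draw is \emph{winning} if its scheduled winner is $i^*$. The \emph{victims} of a player are those it eliminates in the scheduled run, and its \emph{rank} is their number. Its \emph{territory} is the largest subdraw that it wins in this run.
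\end{definition}

A player of rank $j$ has a territory of size $2^j$ and one victim of each rank $0,\dots,j-1$. For deterministic $P$, a winning draw has guarantee at least $\be^{N-1}$, and every other draw has guarantee $0$.

\begin{lemma}[Single entry]\label{lem:entry}
Fix a draw and a set $X$ of players that does not contain the scheduled winner. If no member of $X$ other than $x$ is a victim of a player outside $X$, then $X$ lies in the territory of $x$.
\end{lemma}
\begin{proof}
The chain of victims that leads from the winner to any member of $X$ must enter $X$ at $x$.
\end{proof}

\subsection{Previous Results}
The probability that a player $a$ wins its first $j$ rounds is a product of $j$ factors. The factor of a round is $\sum_b \Pr[b\text{ wins the opposing subdraw}]\,P'_{ab}$. This recursion computes $\wp$ in polynomial time~\cite{VAS09}. The function $\wp$ is affine in the probability of each single pair, which gives the following fact.

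\begin{lemma}[\cite{CIT16}]\label{lem:extreme}
The guarantee is attained by an \emph{extreme} perturbation, one in which every entry is at an end of its allowed interval.
\end{lemma}

We reduce from the following problem. Truth values are written $\pm1$.

\begin{problem}[Non-extension]
We are given a set $\varphi$ of clauses, each consisting of three literals on distinct variables. Some variables are declared \emph{outer}. An assignment $x$ of the outer variables \emph{extends} if it can be completed so that no clause has three equal literals. Is there an $x$ that does not extend?
\end{problem}

This problem is $\St$-complete. Indeed, the same question for ordinary satisfaction of a 3-CNF formula is $\St$-complete~\cite{Sto76,Wra76}. Add an outer variable $v_0$, and replace each clause $a\vee b\vee c$ by $(a,b,v)$ and $(\neg v,c,v_0)$, with a fresh variable $v$ that is not outer. When $v_0$ is false this preserves extendability, and the case where $v_0$ is true follows by negating all variables. Without outer variables, the problem is coNP-complete~\cite{Sch78}.

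\section{Exact Robustness: Examples and Questions}

\subsection{Examples}
The \emph{hard tournament} $\HH_k$ of~\cite{AGMM,CIT16} has players $0,\dots,2^k-1$, pictured from left to right. For $v>0$ let $2^{\nu(v)}$ be the largest power of two dividing $v$, and let $\nu(0)=k$. The \emph{children} of $v$ are the players $v+2^j$ with $0\le j<\nu(v)$. Each player beats its children, and in every other pair the right player beats the left one. Player $0$ is the \emph{champion}. It wins the \emph{standard draw} $(0,1,\dots,2^k-1)$.

Our first example shows that many results in $\HH_k$ can be changed while the winning draws remain under control.

\begin{proposition}[Rigid tournaments]\label{prop:rigid}
Let $J$ be a set of multiples $b$ of $16$ with $0\le b\le 2^k-16$. Modify $\HH_k$ by reversing some pairs in favor of the left player, subject to two conditions.
\begin{compactitem}
\item For $b\in J$, player $b+6$ beats $b+11$, and player $b+7$ beats $b+8$ and $b+9$ but loses to $b+10$.
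\item In every other reversed pair, the left player is $3$ modulo $4$.
\end{compactitem}
Then the draws won by $0$ are exactly those obtained from the standard draw by exchanging $b+7$ with $b+11$ for all $b$ in some subset of $J$. At every node of such a draw, the scheduled winner is the leftmost player, and in the opposing subdraw it beats only its scheduled opponent.
\end{proposition}

\begin{proof}
For $b\in J$, call $b+6$ and $b+10$ \emph{guards}. Both guards beat both $b+7$ and $b+11$, so the listed draws are winning.

For the converse, order the players from left to right, except that for $b\in J$ player $b+7$ comes directly after $b+10$. Consider a player that is not $3$ modulo $4$. Among later players it beats only its children or, if it is a guard, only $b+7$ and $b+11$. Fix a draw won by $0$. We show by induction along this order that every $v$ has rank $\nu(v)$ and that its victims are its children, except that the single victim of a guard may be either $b+7$ or $b+11$.

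Assume this for all players before $v$. Then each nonzero player up to and including $v$ is a victim of a player that precedes it. (For $b+7$ and $b+11$, use that the two guards have different victims.) So all victims of $v$ come after $v$.

If $v\equiv3\pmod4$, it is a victim of a player that is $2$ modulo $4$ and has rank $1$. Hence $v$ has rank $0$. Otherwise $v$ has rank at least $\nu(v)$. This is clear for $v=0$. For $v>0$, the player $v$ is a victim of its parent, whose earlier children already have the ranks $0,\dots,\nu(v)-1$. If $v$ is not a guard, it beats only $\nu(v)$ later players, and we are done. If $v=b+6$, its parent $b+4$ has rank $2$, so $v$ has rank $1$. If $v=b+10$, only one of $b+7$ and $b+11$ is still available. This completes the induction, and the victims determine the draw.

The last claim is clear in the first round. In later rounds the scheduled winner is a multiple of $4$. The whole opposing subdraw comes after it in our order and contains just one of its children.
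\end{proof}

In particular, the standard draw is the only draw of $\HH_k$ that its champion wins.

\begin{definition}[Hostile perturbations]
For a draw as in Proposition~\ref{prop:rigid}, a perturbation is \emph{hostile} if at every node the scheduled winner wins with probability $\be$ against its scheduled opponent, and with probability $0$ against the other players of the opposing subdraw.
\end{definition}

Under a hostile perturbation, a subdraw of size $m$ is won by its scheduled winner with probability exactly $\be^{m-1}$. Consider a player who reaches a node unscheduled and beats all $m$ players of the opposing subdraw. Its factor for this round is at least
\begin{equation}\label{eq:pass}
\be\quad\text{if it comes from the left,}\qquad \be+\eps\be^{m-1}\quad\text{if it comes from the right.}
\end{equation}
Equality holds if all upsets against it that hostility permits have probability $\eps$.

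Our second example shows that a hostile adversary still has a choice to make.

\begin{example}[A duel]\label{ex:duel}
Put
\[
p=\eps\be(1+\eps),\qquad \omega=p(\be+\eps\be^3),\qquad \beta=p^2\eps,\qquad o=2p\eps^2\be^2 .
\]
By~\eqref{eq:pass}, the least probability that player $7$ wins the standard draw of $\HH_3$ under a hostile perturbation is $\omega$.

Now let player $3$ also beat $4,5,6,7$. Let $p_3$ and $p_7$ be the probabilities that $3$ and $7$ win two rounds. By~\eqref{eq:pass} they lie in $[p,\eps]$. Let $s\in[0,\eps]$ be the probability that $7$ upsets $3$. The probabilities $\xi_3,\xi_7$ of winning three rounds satisfy
\begin{equation}\label{eq:duel}
\xi_3\ge p_3\bigl(\be+p_7(\eps-s)\bigr),\qquad
\xi_7\ge p_7\bigl(\be+\eps\be^3+p_3(s-\be)\bigr).
\end{equation}
Both brackets lie in $[0,1]$. If all permitted upsets of $3$ and $7$ by the other six players have probability $\eps$, then $p_3=p_7=p$ and equality holds in~\eqref{eq:duel}. In this case $\xi_3+\xi_7$ does not depend on $s$, while
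\begin{equation}\label{eq:diff}
\xi_3-\xi_7=o+\beta y,\qquad\text{where } y=1-2s/\eps\in[-1,1].
\end{equation}
For instance, at $\eps=\frac12$ the adversary can move $(\xi_3,\xi_7)$ between $(\frac{33}{128},\frac{18}{128})$ and $(\frac{24}{128},\frac{27}{128})$ without changing the chance of player $0$.
\end{example}

We have $o/\beta=2\be/(1+\eps)$ and $\omega/\beta=(1+\eps\be^2)/(\eps^2(1+\eps))$. We record the bounds
\begin{equation}\label{eq:consts}
\eps\be\le p\le\min\{\tfrac12,2\be\},\qquad 0\le o\le2\beta,\qquad \tfrac12\le\omega/\beta\le\eps^{-2}.
\end{equation}

\subsection{Computational Questions}

\begin{problem}[$\eps$-RTFP, the exact robust fixing problem]
Let a rational $\eps\in(0,1)$ be fixed. Given a deterministic $P$, a player $i^*$ and a rational $q$, is $\opt(P)\ge q$? In the probabilistic version, $\eps$-RPTFP, any rational comparison matrix is allowed.
\end{problem}

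For deterministic $P$, Lemma~\ref{lem:extreme} shows that $\wpe(P,\sigma)$ is the minimum of finitely many polynomials in $\eps$. For all small $\eps$ it equals the one with the lexicographically least sequence of coefficients. Let $\wpe^{(j)}(P,\sigma)$ consist of the terms of degree at most $j$ of this polynomial.

\begin{problem}[RTFP$_j$, robust fixing to order $j$]
Given a deterministic $P$, a player $i^*$ and a rational polynomial $q$ of degree at most $j$, is there a winning draw $\sigma$ with $\wpe^{(j)}(P,\sigma)\ge q(\eps)$ for all sufficiently small $\eps>0$?
\end{problem}

The problem RTFP of~\cite{CIT16} is the case $j=1$ with $q(\eps)=1-c\eps$.

\section{Lower Bounds}
This section is devoted to the following theorem and its consequences.

\begin{theorem}\label{thm:main}
From an instance $\varphi$ of Non-extension one can compute in polynomial time a deterministic matrix $P$, a player $i^*$ and a rational polynomial $q$ with the following property. For every real $\eps\in(0,1)$, we have $\opt(P)>q(\eps)$ if $\varphi$ is a yes-instance, and $\opt(P)<q(\eps)$ otherwise.
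\end{theorem}

We first build a \emph{core}, whose winning draws are the assignments $x$ of the outer variables. Next we show that a hostile adversary can make a certain set of players unlikely to win the core exactly when $x$ extends. Finally we place the core in a tournament where this is precisely what the adversary wants to do.

\subsection{The core}

\smallskip\noindent{\em Cells and signals.}
The core $R$ is a modification of $\HH_k$, with champion $r$ and $M=2^k$ players. Each half is divided into $L=2^h$ consecutive \emph{cells} of size $2^{\ell+4}$, so $k=h+\ell+5$. The parameter $\ell$ is chosen later. Within a cell we number the players from $0$. A cell is either a \emph{duel}, whose \emph{signals} are its players $3$ and $7$, or a \emph{switch}, whose signals are its players $7$ and $11$. All other players are \emph{blanks}. A signal is a \emph{left} or a \emph{right} signal according to the half it lies in.

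\smallskip\noindent{\em Units.}
A \emph{group} is a subdraw that consists of eight duels. A \emph{unit} is a group or a switch. We use the following units, and integers $A(U,V)$ for left units $U$ and right units $V$.
\begin{compactitem}
\item For each variable $v$, the right half has a group $V_v$.
\item For each outer variable $v$, the left half has a switch $U_v$, with $A(U_v,V_v)=-1$.
\item For each clause and each of its three pairs of literals, the left half has a group $U$. If the literals are $av$ and $a'v'$, with $a,a'\in\{\pm1\}$, then $A(U,V_v)=a$ and $A(U,V_{v'})=-a'$.
\end{compactitem}
All other values of $A$ are $0$. Let $L$ be the least power of two such that the units fill at most $L/32$ cells of each half. We place the groups first and then the switches. The remaining cells, including the last cell of each half, are \emph{neutral} duels.

Number the cells of a group $i=0,\dots,7$, and let $|i|$ be the number of ones in the binary expansion of $i$. Signal $3$ of cell $i$ has sign $(-1)^{|i|}$, and signal $7$ has the opposite sign. In a switch, signal $7$ has sign $+1$ and signal $11$ has sign $-1$.

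\smallskip\noindent{\em Results.}
For $4\le j<\ell+4$, the $j$-th \emph{segment} of a cell consists of its players $2^j,\dots,2^{j+1}-1$. The last of them is the \emph{key} of the segment. The core has an \emph{open} and a \emph{gated} version. It agrees with $\HH_k$ except as required by the following rules.
\begin{compactenum}[(R1)]
\item Each signal beats the players $8$ and $9$ of its cell. In a duel, $3$ beats $4,5,6,7$. In a switch, $6$ beats $11$.
\item In the open version, each signal beats all players in the segments of its cell. In the gated version, it beats only their keys.
\item Each signal beats all blanks in the other cells of its half.
\item A left signal $a$ beats a right signal $b$, unless they lie in units $U$ and $V$ with $A(U,V)\sgn(a)\sgn(b)=-1$.
\end{compactenum}

All signals are $3$ modulo $4$, so Proposition~\ref{prop:rigid} applies. A draw won by $r$ is determined by choosing which signal of each switch occupies position $7$. The signal in position $11$ is \emph{dead}, and all other signals are \emph{live}. We write $\sigma_x$ for the draw in which the live signal of $U_v$ has sign $x_v$. Define
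\[
\alpha^*(x)=\min_{\text{hostile perturbations}}\Pr[\text{a left signal wins }\sigma_x].
\]

\subsection{The value of the core}
The segments make signals so rare that two of them almost never meet between leaving their cells and the final of the core. Put $\gamma=\prod_{j=4}^{\ell+3}\gamma_j$, where
\[
\gamma_j=\be\quad\text{(open)},\qquad
\gamma_j=\be\cdot\eps\prod_{i=1}^{j-1}\bigl(\be+\eps\be^{2^i-1}\bigr)\quad\text{(gated)}.
\]
In the gated version $\eps\be^j\le\gamma_j\le\eps\be$. Number the cells of each half $u=0,\dots,L-1$, with binary digits $u_0,\dots,u_{h-1}$, least significant first. Put
\[
\theta=\be^8\gamma,\qquad \Gamma=\be^{2h+1}\theta^2,\qquad
\delta_j=\eps\be^{2^{\ell+4+j}-2},\qquad \kappa_u=\prod_{j<h}(1+u_j\delta_j).
\]
Let $\delta=\delta_0$. Then $\delta_j\le\delta\le\min\{\eps,1/(2^{\ell+4}-1)\}$. We call $\eps$ \emph{admissible} if
\begin{equation}\label{eq:adm}
\gamma\le\frac{(\eps\be)^4}{2^{10}L^5}\qquad\text{and}\qquad\delta\le\frac1{22L^2}.
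\end{equation}
In this subsection $\eps$ is admissible. In particular $1\le\kappa_u\le1+2h\delta\le2$.

For a signal $a$ in cell $u$, write $\kappa_a=\kappa_u$. For a vector $\xi$ indexed by the live signals, let
\[
\Phi(\xi)=\sum_{\substack{a\text{ left},\ b\text{ right}\\ a\text{ beats }b}}\kappa_a\kappa_b\,\xi_a\xi_b .
\]
Call $\xi$ \emph{tight} if it equals $\omega$ in every switch, and in every duel it is given by the right-hand sides of~\eqref{eq:duel} with $p_3=p_7=p$. The value $s\in[0,\eps]$ may differ between duels. Let $\Phi^*(x)$ be the minimum of $\Phi$ over tight vectors. The entries of a tight vector are at most $p$, so
\begin{equation}\label{eq:phibound}
\Phi^*(x)\le16p^2L^2 .
\end{equation}

\begin{lemma}[Tight vectors are best]\label{lem:tight}
Under a hostile perturbation, let $\xi_a$ be the probability that the live signal $a$ wins three rounds. Then $\Phi(\xi)\ge\Phi^*(x)$.
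\end{lemma}
\begin{proof}
The first eight positions of each cell carry one of the two tournaments of Example~\ref{ex:duel}. The function $\Phi$ is nondecreasing, and both right-hand sides in~\eqref{eq:duel} are nondecreasing in $p_7$. So we may replace $\xi$ by $\omega$ in each switch, and by these right-hand sides with $p_7=p$ in each duel. For any values $p_3\in[p,\eps]$, the entries of a duel now sum to at least $p\be$, and the entries of any cell sum to at most $\be+2p\le5\be$.

It remains to lower $p_3$ to $p$, one duel at a time. Let $\kappa_uc_3$ and $\kappa_uc_7$ be the coefficients of $\xi_3$ and $\xi_7$ in $\Phi$, for a duel $u$. The derivative of $\Phi$ in $p_3$ is at least $\kappa_u\be(c_3-pc_7)$. By~(R4), every neutral signal of the other half contributes to both $c_3$ and $c_7$. Hence
\[
c_3-pc_7\ge(1-p)\cdot\frac{31L}{32}\cdot p\be-p\cdot\frac L{32}\cdot2\cdot5\be>0 .\qedhere
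\]
\end{proof}

\begin{lemma}[Signals rarely meet]\label{lem:approx}
We have $|\alpha^*(x)-\Gamma\Phi^*(x)|\le\Gamma\beta^2/2$ and $\alpha^*(x)\le\frac12$.
\end{lemma}
\begin{proof}
For a hostile perturbation, let $\chi_a$ be the probability that a signal $a$ wins its half. For each half, let $Y$ be the expected number of its cells that are won by signals.

\smallskip\noindent{\em A lower bound on $\chi_a$.}
Let $a$ be live and lie in cell $u$. In round four, player $8$ is its opponent with probability $\be^7$, so the factor of this round is at least $\be^8$. Its factor against segment $j$ is at least $\gamma_j$. In the gated version this follows by applying~\eqref{eq:pass} to the key. So $a$ wins its cell with probability at least $\theta\xi_a$.

Number the rounds above the cells $j=0,\dots,h-1$. Let $Y_j$ be the probability that a signal wins the subdraw opposing $a$ in round $j$. Then $\sum_jY_j\le Y$. By~(R3) and the computation behind~\eqref{eq:pass}, the factor of this round is at least $\be(1+u_j\delta_j)-\be Y_j\ge\be(1+u_j\delta_j)(1-Y_j)$. Thus
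\begin{equation}\label{eq:chi}
\chi_a\ge\be^h\theta\,\kappa_a\xi_a\,(1-Y).
\end{equation}

\smallskip\noindent{\em An upper bound on $\alpha^*$.}
Take a tight minimizer $\xi$ of $\Phi$, and use its values of $s$ in the duels. Set the other pairs that hostility leaves free as follows. The upset probability is $\eps$ if a signal or a key beats a blank, or if a left signal beats a right signal. It is $0$ otherwise.

The positions $8,\dots,15$ of a cell are then won by $8$ or by one of $12,\dots,15$, and the latter four surely defeat the signals of the cell. So dead signals never win their cell, and a live signal $a$ does so with probability exactly $\theta\xi_a$. In particular $Y\le\theta L$ and $Y/\be\le\gamma L$. The factor of round $j$ above the cells is at most $\be(1+u_j\delta_j)+\eps Y_j\le\be(1+u_j\delta_j)(1+Y_j/\be)$. Therefore $\chi_a\le\be^h\theta\kappa_a\xi_a\exp(\gamma L)$. In the final, a left signal wins only against right signals that it beats, and then with probability $\be$. Hence
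\begin{equation}\label{eq:upper}
\alpha^*(x)\le\Gamma\Phi^*(x)\exp(2\gamma L)\le\Gamma\Phi^*(x)(1+4\gamma L)\le32p^2L^2\Gamma\le\tfrac12 .
\end{equation}

\smallskip\noindent{\em A lower bound on $\alpha^*$.}
Take a perturbation that attains $\alpha^*(x)$, and consider either half. Some cell of it is won by a signal with probability at least $Y/L$. Above the cells, a match involving a signal is won by a signal with probability at least $\be$. So a signal wins the half with probability at least $\be^hY/L$.

In the other half, signal $3$ of the last cell beats all players of the other cells. It therefore wins that half with probability at least $p\be\cdot\theta\be^h$. It is neutral, so if it meets a signal in the final, then the left one of the two beats the right one. Thus
\[
\alpha^*(x)\ge\be\cdot\frac{\be^hY}{L}\cdot p\theta\be^{h+1}=\Gamma\,\frac{p\be\,Y}{\theta L}.
\]
With~\eqref{eq:upper} this gives $Y\le32pL^3\theta/\be\le16\gamma L^3<1$ in both halves. Now~\eqref{eq:chi} and Lemma~\ref{lem:tight} give
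\[
\alpha^*(x)\ge\Gamma(1-16\gamma L^3)^2\,\Phi^*(x)\ge\Gamma(1-32\gamma L^3)\,\Phi^*(x).
\]
By~\eqref{eq:phibound}, \eqref{eq:adm} and~\eqref{eq:consts}, the error in both directions is at most $512\gamma p^2L^5\Gamma\le p^2(\eps\be)^4\Gamma/2\le\beta^2\Gamma/2$.
\end{proof}

\begin{lemma}[The core evaluates the formula]\label{lem:form}
There is a rational polynomial $\tau$ in $\eps$, computable in time polynomial in $M$, such that for all admissible $\eps$ we have $|\tau|\le\be$ and
\[
\alpha^*(x)\le\tau-\Gamma\beta^2\ \text{ if $x$ extends},\qquad
\alpha^*(x)\ge\tau+\Gamma\beta^2\ \text{ otherwise}.
\]
\end{lemma}
\begin{proof}
Let $\xi$ be tight. The sum $\mu_u$ of its entries in cell $u$ depends neither on $x$ nor on the values $s$. For a unit $U$, let $S_U=\sum_a\sgn(a)\kappa_a\xi_a$, summed over its live signals. If $A(U,V)\neq0$, the indicator that $a\in U$ beats $b\in V$ is $\frac12(1+A(U,V)\sgn(a)\sgn(b))$. Therefore
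\[
\Phi(\xi)=\Phi_0+\frac12\sum_{U,V}A(U,V)\,S_US_V .
\]
Here $\Phi_0$ is the sum of $\kappa_u\kappa_{u'}\mu_u\mu_{u'}$ over left cells $u$ and right cells $u'$, where a term is halved if its cells lie in units with $A\ne0$.

Let $U$ be a group with first cell $u$. By~\eqref{eq:diff},
\[
S_U=\sum_{i=0}^7(-1)^{|i|}\kappa_{u+i}(o+\beta y_i),
\]
where the $y_i\in[-1,1]$ are arbitrary. The signs nearly cancel the offset $o$, because
\[
\sum_{i=0}^7(-1)^{|i|}\kappa_{u+i}=\kappa_u\prod_{j=0}^2\bigl(1-(1+\delta_j)\bigr)=-\kappa_u\delta_0\delta_1\delta_2 .
\]
So $S_U/\beta=o_U+\lambda_Ut_U$, where $t_U$ ranges over $[-1,1]$, the constant $o_U$ satisfies $|o_U|\le4\delta^3$, and $\lambda_U=\sum_i\kappa_{u+i}\in[8,8+16h\delta]$. In particular $|S_U/\beta-8t_U|\le20h\delta\le1$. For two groups $U$ and $V$ it follows that
\[
|S_US_V/\beta^2-64\,t_Ut_V|\le340h\delta .
\]

Write $t_v$ for $t_{V_v}$. If the switch $U_v$ is cell $u$, then $S_{U_v}=\kappa_u\omega x_v$. Put $c_v=\kappa_u\lambda_{V_v}\omega/\beta$. By~\eqref{eq:consts} and $\delta\le\eps$, we have $c_v\ge4$ and
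\[
|S_{U_v}S_{V_v}/\beta^2-c_vx_vt_v|\le2\eps^{-2}\cdot4\delta^3\le8\delta .
\]
At most $L/16$ values of $A$ are nonzero, so these errors sum to at most $22L^2\delta\le1$. Hence $2(\Phi(\xi)-\Phi_0)/\beta^2$ is within $1$ of
\[
E(t)=64\sum_{U}t_U\,(at_v-a't_{v'})-\sum_{v\text{ outer}}c_vx_vt_v ,
\]
where $U$ runs over the left groups, and $av,a'v'$ are the literals of $U$.

The function $E$ is multilinear, so its minimum is attained with all variables in $\{\pm1\}$. Fix the $t_v$ and minimize over the $t_U$. A clause then contributes $0$ if its literals are all equal, and $-256$ otherwise. Put $W=256\cdot(\text{number of clauses})+\sum_vc_v$. If $x$ extends, then $\min E=-W$. If not, then some clause fails or some outer $t_v$ differs from $x_v$, so $\min E\ge-W+8$.

By Lemma~\ref{lem:approx}, the number $2(\alpha^*(x)/\Gamma-\Phi_0)/\beta^2$ is at most $2-W$ in the first case and at least $6-W$ in the second. So we take
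\[
\tau=\Gamma\bigl(\Phi_0+\tfrac12\beta^2(4-W)\bigr).
\]
This is a polynomial in $\eps$, since each $\beta^2c_v$ is one, and the formulas above compute it in polynomial time. Finally, $\Phi_0\le4L^2$, $\beta^2W\le8L$ and $\Gamma\le\be\gamma^2$, which give $|\tau|\le\be$.
\end{proof}

\subsection{The whole tournament}
We now make a win of a left signal useful to $i^*$. Letting $i^*$ beat these signals directly would take us outside Proposition~\ref{prop:rigid}. The benefit must also be small enough that the adversary remains hostile. We use six blocks with $N=16M$ players in total, so $n=k+4$.
\begin{compactitem}
\item $R$ is the core, with champion $r$.
\item $G$, $Z$ and $F$ are copies of $\HH_k$, with champions $g$, $z$ and $f$.
\item $C$ is a copy of $\HH_{k+3}$, with champion $i^*$.
\item $D$ is a copy of $\HH_{k+2}$, with champion $d$, except that its player $1$, called $w$, beats its players $2,4,\dots,2^{k+1}$.
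\end{compactitem}
Between blocks, the player whose block comes earlier in the list $G,Z,R,F,C,D$ beats the other, with three exceptions.
\begin{compactenum}[(E1)]
\item All players of $F$ beat $g$.
\item All players of $R\cup F$ beat $z$, other than $f$ and the left signals.
\item Player $d$ beats $r$, and player $w$ beats $z$.
\end{compactenum}
Let $P$ be the resulting matrix.

\begin{lemma}[Winning draws]\label{lem:draws}
The winning draws of $P$ are exactly the draws
\[
\Bigl(C,\ \bigl(D,\ ((R,Z),(F,G))\bigr)\Bigr)
\]
in which $C,D,Z,G$ have their standard draws, $R$ has some draw $\sigma_x$, and $F$ has an arbitrary draw.
\end{lemma}
\begin{proof}
In such a draw, the winner of $F$ defeats $g$, and $r$ defeats $z$ and then the winner of $F$. Then $d$ defeats $r$, and $i^*$ defeats $d$. Conversely, fix a winning draw, and let $T=R\cup Z\cup F\cup G$.

Only $g$ can be beaten from outside $G$. By Lemma~\ref{lem:entry}, its territory contains $G$, so it has rank at least $n-4$ and is a victim of some $f'\in F$. The chain of victims from $i^*$ to $g$ enters $T$ through~(E3). Ranks decrease along this chain, so it is either $i^*,d,r,f',g$ or $i^*,w,z,f',g$, with ranks $n,n-1,\dots,n-4$. In particular the territory of $g$ is exactly $G$. Player $w$ beats only $k+2=n-2$ players, which excludes the second chain. Player $d$ beats exactly $n-1$ players, so all of them are its victims. They include the players $2,4,\dots,2^{k+1}$ of $D$.

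The players of $G$ have no victims outside $G$. So Lemma~\ref{lem:entry} applies to $Z$, and $z$ has rank at least $k$. The only possible victim left for $w$ is $z$, but a sole victim has rank $0$. Hence $w$ has no victims. Lemma~\ref{lem:entry} now applies to $T$, and by size the territory of $r$ is $T$. The other half of the territory of $d$ can contain only players of $D$, so it is $D$. The remaining half of the draw is $C$.

The territory of $f'$ consists of $G$ and a subdraw of size $M$ won by $f'$. This subdraw does not contain $z$, whose rank is at least $k$. Within $T\setminus F$, the players of $F$ beat only $g$ and $z$, so this subdraw is $F$. Thus $R\cup Z$ is a subdraw won by $r$. It follows that $z$ has rank exactly $k$ and territory $Z$, and that $R$ is a subdraw won by $r$.

Proposition~\ref{prop:rigid} now determines the draws of $C,D,Z,G$ and $R$. For $D$ we use that the added wins of $w$ do not occur in the scheduled run.
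\end{proof}

\begin{lemma}[Guarantees]\label{lem:value}
Let $\sigma$ be a winning draw that uses $\sigma_x$ on $R$, and let $K=\be^{15M-1}$. If the draw of $F$ is not standard, then $\wpe(P,\sigma)=K\be$. If it is standard and $\alpha^*(x)\le\frac12$, then
\[
\wpe(P,\sigma)=K\bigl(\be+\eps\,\alpha^*(x)+\eps^2\be^{M-2}\bigr).
\]
\end{lemma}
\begin{proof}
Fix a perturbation. Let $\rho$ and $\alpha$ be the probabilities that $R$ is won by $r$ and by a left signal, respectively. Let $\pi$ be the probability that $f$ wins $F$. Let $s$ and $t$ be the upset probabilities of the pairs $\{r,z\}$ and $\{d,w\}$.

Player $i^*$ wins in the following two disjoint events. In both, there is no upset inside $C$, $Z$ or $G$, no upset inside $D$ other than possibly in the match of $d$ and $w$, and the winner of $F$ defeats $g$.
\begin{compactenum}[(a)]
\item Player $d$ defeats $w$. Player $r$ wins $R$, and defeats $z$ and the winner of $F$. Then $d$ defeats $r$, and $i^*$ defeats $d$.
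\item Player $w$ defeats $d$, and so wins $D$. Block $R$ is won by $r$ or by a left signal, and $z$ defeats this player. Player $f$ wins $F$, and $z$ defeats $f$. Then $w$ defeats $z$, and $i^*$ defeats $w$.
\end{compactenum}
Each event prescribes $(8M-1)+2(M-1)+(4M-2)$ matches without upset inside $C,Z,G,D$. It prescribes four more at the roots of $F\cup G$, of $T$, of $D\cup T$ and of the whole draw. So $i^*$ wins with probability at least $\be^{14M-1}\Psi$, where
\[
\Psi=(1-t)\rho(1-s)+t\pi(\rho s+\be\alpha).
\]
This bound is attained for any $s$ and $t$ and any perturbation inside $R$ and $F$. To see this, give upset probability $\eps$ to all other pairs that can meet in (a) or (b), and $0$ to the remaining pairs. Then $i^*$ can win the final only against a player of $D$. Such a player gets there only if $d$ defeats $r$ or $w$ defeats $z$. Tracing these four players back through the draw shows that (a) or (b) occurred. It therefore remains to minimize $\Psi$.

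Put $m=\be^{M-1}$. The least value of $\pi$ is $m$ if the draw of $F$ is standard. Otherwise $f$ is not the scheduled winner of $F$, and the least value is $0$. Take this value. Since $t\pi\le\be\le1-t$, it is best to take $s=\eps$, which gives
\[
\Psi=\rho\bigl((1-t)\be+t\pi\eps\bigr)+t\pi\be\alpha .
\]

We claim that the perturbation of $R$ can be made hostile without increasing $\Psi$. Treat the nodes of $R$ from the root down. Let $v$ be the scheduled winner of the current node, and let $b$ be a player of the opposing subdraw. Lower $P'_{vb}$ to its least allowed value. This moves some probability $\zeta\ge0$ of winning the node from $b$'s opponent $v$ to $b$, so $\alpha$ grows by at most $\zeta$. All nodes above are already hostile, so $r$ cannot win $R$ if $b$ wins the node. If $v$ wins the node, then $r$ wins $R$ with probability at least $\be^{M-2}$. Hence $\rho$ falls by at least $\zeta\be^{M-2}$, and $\Psi$ falls by at least
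\[
\zeta\bigl((1-t)m-t\pi\be\bigr)\ge\zeta m\,(1-t-t\be)\ge0 .
\]
This proves the claim. We may thus take $\rho=m$ and $\alpha=\alpha^*(x)$.

If $\pi=0$, then $\Psi=\be^M(1-t)$. If $\pi=m$, then
\[
\Psi=\be^M\Bigl(1-t\bigl(1-\alpha^*(x)-\eps\be^{M-2}\bigr)\Bigr),
\]
where $\alpha^*(x)\le\frac12$ and $\eps\be^{M-2}\le\frac14$. In both cases the minimum is at $t=\eps$.
\end{proof}

A signal needs an upset in its first round, so $\alpha^*(x)\le M\eps$. Lemma~\ref{lem:value} thus shows that all winning draws have the same first-order guarantee $1-15M\eps$.

\begin{proposition}[The reduction]\label{prop:red}
Put $q=K(\be+\eps\tau+\eps^2\be^{M-2})$ and $\Delta=K\eps\Gamma\beta^2$. For admissible $\eps$ we have $0<q\le K$. If $\varphi$ is a yes-instance, then one and the same winning draw has guarantee at least $q+\Delta$ for all admissible $\eps$. Otherwise every draw has guarantee at most $q-\Delta$ for all admissible $\eps$.
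\end{proposition}
\begin{proof}
The bounds on $q$ follow from $|\tau|\le\be$. By Lemmas~\ref{lem:approx}, \ref{lem:draws} and~\ref{lem:value}, the best draws use the standard draw on $F$ and an $x$ that maximizes $\alpha^*(x)$. Now apply Lemma~\ref{lem:form}. For a yes-instance, any $x$ that does not extend gives the required draw.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Use the gated core with $\ell=3h+9$. For every $\eps\in(0,1)$,
\[
\gamma\le(\eps\be)^\ell\le(\eps\be)^4\,4^{-(3h+5)}=\frac{(\eps\be)^4}{2^{10}L^6}
\qquad\text{and}\qquad
\delta\le\frac1{2^{13}L^3-1}.
\]
So every $\eps$ is admissible. The number $L$ is linear in the size of $\varphi$, and $N=O(L^4)$. Proposition~\ref{prop:red} applies, and $\Delta>0$.
\end{proof}

\subsection{Consequences}

\begin{corollary}\label{cor:complete}
For every fixed rational $\eps\in(0,1)$, the problems $\eps$-RTFP and $\eps$-RPTFP are $\St$-complete. Deciding whether $\wpe(P,\sigma)\ge q$ for a given draw $\sigma$ is coNP-complete, even for deterministic $P$.
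\end{corollary}
\begin{proof}
By Lemma~\ref{lem:extreme} it suffices to quantify over extreme perturbations. Each is described by $\binom N2$ bits and can be evaluated in polynomial time. This gives the upper bounds, and Theorem~\ref{thm:main} gives $\St$-hardness. If $\varphi$ has no outer variables, then the draw that is standard on all six blocks is optimal. This gives coNP-hardness for a given draw.
\end{proof}

\begin{theorem}\label{thm:gap}
Fix a rational $\eps\in(0,1)$ and a constant $\eta>0$. Given a deterministic $P$ on $N$ players and a rational $q>0$, it is $\St$-hard to distinguish
\[
\opt(P)>2^{N^{1-\eta}}q\qquad\text{from}\qquad\opt(P)\le q .
\]
This holds even if a winning draw is supplied and all winning draws have the same first-order guarantee $\wpe^{(1)}$. For the guarantee of a given draw, the same distinction is coNP-hard.
\end{theorem}
\begin{proof}
Use the open core, for which $\gamma=\be^\ell$. Let $\ell$ be least such that~\eqref{eq:adm} holds. As $\eps$ is fixed, $\ell=O(h)$. So the matrix $P_0$ of Proposition~\ref{prop:red} has a polynomial number $N_0$ of players, and
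\[
\eps\Gamma\beta^2=\eps\beta^2\be^{2h+2\ell+17}\ge N_0^{-c}
\]
for a constant $c$ that depends only on $\eps$. Let $q_0$ be its threshold. Since $0<q_0\le K$, yes-instances have $\opt(P_0)\ge(1+N_0^{-c})q_0$, and no-instances have $\opt(P_0)\le q_0$.

Form $P_{j+1}$ from two copies of $P_j$, with distinguished players $i_1$ and $i_2$. All players of the second copy beat all players of the first, except that $i_1$ beats $i_2$. The new distinguished player is $i_1$. By Lemma~\ref{lem:entry}, the winning draws are the pairs $(\sigma_1,\sigma_2)$ of winning draws of the copies. The guarantee of such a pair is at least $\be\,\wpe(P_j,\sigma_1)\wpe(P_j,\sigma_2)$. The adversary attains this value by allowing no upset in the final other than that of $i_2$ over $i_1$. Hence
\[
\opt(P_j)=\be^{2^j-1}\opt(P_0)^{2^j}.
\]
A winning draw of $P_j$ is known explicitly, and all its winning draws still have the same first-order guarantee.

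Put $q=\be^{2^j-1}q_0^{2^j}$ and $N=2^jN_0$. No-instances have $\opt(P_j)\le q$. Yes-instances have
\[
\opt(P_j)/q\ge(1+N_0^{-c})^{2^j}\ge2^{N/N_0^{c+1}}.
\]
Take the least $j$ with $N^\eta>N_0^{c+1}$. Then $N$ and the length of $q$ are polynomial, and the ratio exceeds $2^{N^{1-\eta}}$. For the last claim, use instances without outer variables, for which an optimal draw is known.
\end{proof}

\begin{corollary}
Fix $\eps$ and $\eta$ as above. Unless $\St=\mathrm{P}^{\mathrm{NP}}$, no polynomial-time algorithm with an NP oracle finds, for every deterministic $P$, a draw whose guarantee is at least $2^{-N^{1-\eta}}\opt(P)$.
\end{corollary}
\begin{proof}
One more oracle call decides whether the guarantee of this draw exceeds $q$. That separates the two cases of Theorem~\ref{thm:gap}.
\end{proof}

\section{Small Errors}
We return to the regime of~\cite{CIT16}, and ask how many terms of the guarantee can be optimized within NP.

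\begin{theorem}\label{thm:small}
RTFP$_j$ is NP-complete for $j\le2$ and $\St$-complete for every fixed $j\ge17$.
\end{theorem}

The upper bound for $j=2$ rests on the following algorithm.

\begin{lemma}\label{lem:cut}
For a deterministic $P$ and a winning draw $\sigma$, the polynomial $\wpe^{(2)}(P,\sigma)$ can be computed in polynomial time.
\end{lemma}
\begin{proof}
An extreme perturbation gives each pair $e$ the upset probability $\eps s_e$, with $s_e\in\{0,1\}$. For a set $X$ of nodes, consider the run with upsets exactly at $X$. Let $e(v,X)$ be the pair that meets at node $v$ in this run. Let $I(X)=1$ if $i^*$ loses the run, and $I(X)=0$ otherwise. The probability that $i^*$ loses is
\[
\sum_XI(X)\prod_{v\in X}\eps s_{e(v,X)}\prod_{v\notin X}\bigl(1-\eps s_{e(v,X)}\bigr),
\]
and $I(\emptyset)=0$. We must maximize the coefficient of $\eps$, and then that of $\eps^2$.

The first is largest exactly when $s_e=1$ for the scheduled pair at every node $u$ with $I(\{u\})=1$. These are the crucial matches of~\cite{CIT16}. With these variables set to $1$, the coefficient of $\eps^2$ is
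\[
\sum_{X=\{u,v\},\ u\neq v}I(X)\,s_{e(u,X)}s_{e(v,X)}-\sum_uI(\{u\})\sum_{v\ne u}s_{e(v,\{u\})}.
\]
This expression can be written down in polynomial time, and all its quadratic terms have nonnegative coefficients. Substitute $s_es_{e'}=s_e-s_e(1-s_{e'})$. The negative of the expression becomes a linear function plus a nonnegative combination of terms $s_e(1-s_{e'})$. Minimizing such a function over $0/1$ vectors is a minimum cut problem~\cite{PR75}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:small}]
For $j\le2$, membership in NP follows from Lemma~\ref{lem:cut}. The case $q=0$ asks for a winning draw, which is NP-hard~\cite{AGMM}.

For any $j$, a winning draw meets the requirement if and only if, for every extreme perturbation, the first $j+1$ coefficients of its winning probability are lexicographically at least those of $q$. The recursion for $\wp$ computes these coefficients in polynomial time. So RTFP$_j$ lies in $\St$.

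For hardness, use the gated core with $\ell=5$, so that $N=2^{14}L$. Then $\eps^5\be^{30}\le\gamma\le(\eps\be)^5$ and $\delta\le\eps$. Thus every $\eps\le N^{-5}$ is admissible. For such $\eps$, the bound $\beta^2\ge\eps^6\be^4$ gives
\[
\Delta=\be^{15M-1}\cdot\eps\cdot\be^{2h+17}\gamma^2\cdot\beta^2\ge\eps^{17}\be^{15M+2h+80}\ge\eps^{17}\be^N\ge\tfrac12\eps^{17}.
\]
For $j\ge17$, deleting the terms of degree above $j$ changes $q$ and each guarantee by $O(\eps^{18})$ as $\eps\to0$. By Proposition~\ref{prop:red}, the matrix $P$ with the truncated $q$ is a yes-instance of RTFP$_j$ exactly when $\varphi$ is a yes-instance.
\end{proof}

\section{Conclusion}
For every fixed rational error in $(0,1)$, robust fixing of a balanced knockout tournament is complete for the second level of the polynomial hierarchy. It stays hard for that level under approximation within $2^{N^{1-\eta}}$, even for deterministic matrices. Three questions remain open:
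(a)~the complexity of RTFP$_j$ for $3\le j\le16$;
(b)~whether approximating the best guarantee within a constant additive error is $\St$-hard when $\eps$ is part of the input;
and (c)~the complexity of the exact problem for structured matrices, such as those of the Bradley--Terry model.

\end{document}
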